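# A short proof of the convergence rate of the Takenaka–Malmquist density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Qian, Li, Mai and Zhang gave the rate $O(N^{-1/2})$ for the mean integrated square error of the Takenaka–Malmquist (TM) density estimator of order $n=\lfloor\sqrt N\rfloor$. They assume a three times continuously differentiable density on $[-\pi,\pi]$ with equal endpoint values, and fixed parameters with $a_0=0$ and $\sum_{k\le n}(1-|a_k|)^{-1}=O(n)$. We give a short, self-contained proof. The bias is estimated by one integration along the radii of the disk, without any decay theorem for TM coefficients and without completeness of the system. One square integrable derivative suffices in place of three continuous ones, and the choice $n=\lfloor N^{1/3}\rfloor$ then gives $O(N^{-2/3})$.

**Keywords:** TM estimator; Hardy space; Blaschke product; Jackson inequality; approximation order

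## 1. Introduction

Nonparametric density estimation goes back to the kernel estimators of M. Rosenblatt [1] and E. Parzen [2]. N. N. Čencov [3] and S. C. Schwartz [4] estimated instead the coefficients of the density in an orthonormal system. Q. Chen, T. Qian, Y. Li, W. Mai and X. Zhang [5] proposed using the Takenaka–Malmquist (TM) systems, which consist of rational functions determined by parameters $a_k$ in the unit disk.

Their main convergence result [5, Theorem 3.2] concerns the estimator $\hat q_{n,N}$ of order $n$ built from $N$ independent observations. Suppose that

$$a_0=0,\qquad \sum_{k=1}^{n}(1-|a_k|)^{-1}=O(n),\tag{1.1}$$

and that the density $q$ is supported in $[-\pi,\pi]$, is three times continuously differentiable and satisfies $q(-\pi)=q(\pi)$. The assertion is that

$$E\|\hat q_{n,N}-q\|_2^2=O(N^{-1/2}),\qquad n=\lfloor\sqrt N\rfloor.\tag{1.2}$$

The difficulty lies in the bias. In [5], it is written as the tail of an infinite expansion, which requires completeness of the system. The tail is then bounded by quoting a theorem of A. Bultheel and P. Carrette [6] on the decay of TM coefficients.

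In this paper, we estimate the remainder directly. It is divisible by a Blaschke product, and this product is exponentially small inside the disk. One radial integration turns these two facts into a bound for the remainder in terms of $\|q'\|_2$. The entire proof of (1.2) consists of Lemmas 2.1 and 2.2, Theorem 2.3 and a one-line variance estimate. It uses only power series and the Cauchy–Schwarz inequality. As in the proof in [5], the parameters are nonrandom. We do not treat parameters chosen from the sample, or the half-plane estimator of [5].

The ingredients have a history. Lemma 2.1 belongs to the classical theory of these systems [7, 8]. Jackson-type theorems for rational functions with prescribed poles are also classical; see, for instance, J.-E. Andersson and T. Ganelius [9]. We claim no priority for the order of approximation in Theorem 2.3. The exponential bound for Blaschke products is standard and underlies the error estimates of H. Akçay and B. Ninness [10]; see also [11]. The radial identity (2.3) is an elementary relative of the Littlewood–Paley formula, and the variance estimate is the usual one for projection estimators [12]. Related convergence results were obtained by F. G. Abdullayev and V. V. Savchuk [13] for Fejér-type TM operators, and by R. R. Coifman and S. Steinerberger [14] for the unwinding series. Our contribution is the short route from these ingredients to (1.2). None of the cited results is assumed in the proofs.

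Section 2 contains the approximation estimate. Section 3 deduces (1.2), together with pointwise bounds. Section 4 computes two examples, and the Appendix treats smoother densities.

## 2. Takenaka–Malmquist system and approximation

Let $\mathbb D$ be the open unit disk. We identify functions on $[-\pi,\pi]$ with functions on $\partial\mathbb D$ through $z=e^{ix}$, and put

$$\langle f,g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,\overline g\,dx,\qquad \|f\|_2^2=\langle f,f\rangle .$$

The Hardy space $H^2$ consists of the power series with square summable coefficients. For $h\in H^2$ and $0\le t\le1$, write $h_t(z)=h(tz)$. For $w\in\mathbb D$, write $\kappa_w(z)=(1-\bar wz)^{-1}$. Comparing coefficients gives

$$\|h_t\|_2\le\|h\|_2,\qquad \langle h,\kappa_w\rangle=h(w),\qquad \|\kappa_w\|_2^2=(1-|w|^2)^{-1}.$$

Throughout, $a_0=0$, the points $a_1,a_2,\ldots\in\mathbb D$ are fixed, and $n\ge1$. The TM system is

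$$e_k=\sqrt{1-|a_k|^2}\,\kappa_{a_k}B_k,\qquad B_k(z)=\prod_{j=0}^{k-1}\frac{z-a_j}{1-\bar a_jz},\qquad k\ge0,$$

together with $e_{-k}=\overline{e_k}$ on $\partial\mathbb D$. Here $B_0=e_0=1$, and $|B_k|=1$ on $\partial\mathbb D$. Set

$$c_k=\langle q,e_k\rangle,\qquad S_nq=\sum_{k=-n}^{n}c_ke_k,\qquad \sigma_n=\sum_{k=1}^n(1-|a_k|).$$

Let $W^1$ be the class of real absolutely continuous functions $q$ on $[-\pi,\pi]$ with $q(-\pi)=q(\pi)$ and $q'\in L^2$.

**Lemma 2.1.** *The system $\{e_k\}_{k\in\mathbb Z}$ is orthonormal. A function in $H^2$ is orthogonal to $e_0,\dots,e_n$ if and only if it belongs to $B_{n+1}H^2$.*

*Proof.* For $h\in H^2$ and $k\ge0$, we have $\langle B_kh,e_k\rangle=\sqrt{1-|a_k|^2}\,h(a_k)$. Thus $B_kh\perp e_k$ exactly when $h(a_k)=0$, that is, when $B_kh\in B_{k+1}H^2$. The second assertion follows by induction.

Each $e_k$ has norm one. For $l>k\ge0$, we have $e_l\in B_{k+1}H^2$, so $e_l\perp e_k$, and conjugation gives $e_{-l}\perp e_{-k}$. Finally, $e_l(0)=0$ for $l\ge1$, so $e_{-l}\perp H^2$. □

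The next lemma is the key step.

**Lemma 2.2.** *If $f,f',h\in H^2$, then*

$$|\langle B_{n+1}h,f\rangle|\le\|f'\|_2\int_0^1e^{-\sigma_n(1-t)/2}\,\|h_t\|_2\,dt.\tag{2.1}$$

*Proof.* Write $B_{n+1}=zb$, where $b$ is the Blaschke product with zeros $a_1,\dots,a_n$. For $|z|=t<1$ and $a\in\mathbb D$, we have $|1-\bar az|^2\le(1+t)(1+|a|)$, and therefore

$$\left|\frac{z-a}{1-\bar az}\right|^2=1-\frac{(1-t^2)(1-|a|^2)}{|1-\bar az|^2}\le1-(1-t)(1-|a|)\le e^{-(1-t)(1-|a|)}.$$

Multiplying over $a_1,\dots,a_n$, we find that $g=bh$ satisfies

$$\|g_t\|_2\le e^{-\sigma_n(1-t)/2}\|h_t\|_2.\tag{2.2}$$

If $g=\sum\alpha_jz^j$ and $f=\sum\gamma_jz^j$, then

$$\langle zg,f\rangle=\sum_{j\ge0}\alpha_j\overline{\gamma_{j+1}}\int_0^1(j+1)t^j\,dt=\int_0^1\langle g_t,f'\rangle\,dt.\tag{2.3}$$

The interchange is valid because $\sum(j+1)|\alpha_j\gamma_{j+1}|\le\|g\|_2\|f'\|_2$. Now apply the Cauchy–Schwarz inequality and (2.2). □

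**Theorem 2.3.** *For every $q\in W^1$,*

$$\|q-S_nq\|_2\le\frac{2\|q'\|_2}{\sigma_n}.\tag{2.4}$$

*Proof.* Let $\gamma_j$ be the ordinary Fourier coefficients of $q$, and put

$$f=\sum_{j\ge0}\gamma_jz^j,\qquad r=f-\sum_{k=0}^nc_ke_k .$$

Since $q$ is real, $q=f+\bar f-c_0$ and $c_{-k}=\overline{c_k}$. Hence

$$q-S_nq=r+\bar r,\qquad \|f'\|_2^2=\sum_{j\ge1}j^2|\gamma_j|^2=\tfrac12\|q'\|_2^2.\tag{2.5}$$

For $k\ge0$ we have $c_k=\langle f,e_k\rangle$, so $r$ is orthogonal to $e_0,\dots,e_n$. By Lemma 2.1, $r=B_{n+1}h$ with $h\in H^2$ and $\|h\|_2=\|r\|_2$. Lemma 2.2 gives

$$\|r\|_2^2=\langle r,f\rangle\le\|f'\|_2\|r\|_2\int_0^1e^{-\sigma_n(1-t)/2}dt\le\frac{2}{\sigma_n}\|f'\|_2\|r\|_2 .$$

Since $r(0)=0$, we have $r\perp\bar r$. Thus $\|q-S_nq\|_2=\sqrt2\,\|r\|_2$, and (2.4) follows from (2.5). □

## 3. Takenaka–Malmquist estimators

Let $X_1,\dots,X_N$ be independent observations from a density $q$ on $[-\pi,\pi]$. The TM estimator is

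$$\hat q_{n,N}=\sum_{k=-n}^n\hat c_ke_k,\qquad \hat c_k=\frac1{2\pi N}\sum_{j=1}^N\overline{e_k(X_j)}.\tag{3.1}$$

Thus $E\hat c_k=c_k$ and $E\hat q_{n,N}=S_nq$.

Formula (3.10) of [5] appears without the conjugation bar, but the proofs there use $E\hat c_k=c_k$, so (3.1) is the intended definition. Without the bar, and with all $a_k=0$, one would be estimating $q(-x)$.

### 3.1. Statements

The first theorem contains the main result of [5], because every density admitted there belongs to $W^1$.

**Theorem 3.1.** *If the density $q$ belongs to $W^1$, then for all $n,N\ge1$,*

$$E\|\hat q_{n,N}-q\|_2^2\le\frac{4\|q'\|_2^2}{\sigma_n^2}+\frac{n\|q\|_\infty}{\pi N}.\tag{3.2}$$

*Under (1.1), this is $O(N^{-1/2})$ for $n=\lfloor\sqrt N\rfloor$, and $O(N^{-2/3})$ for $n=\lfloor N^{1/3}\rfloor$.*

The second theorem treats the other measures of error considered in [5]. Here $\mu$ is Lebesgue measure on $[-\pi,\pi]$.

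**Theorem 3.2.** *Suppose that the density $q$ belongs to $W^1$ and that (1.1) holds. Then, uniformly in $x\in[-\pi,\pi]$,*

$$|E\hat q_{n,N}(x)-q(x)|^2=O(1/n),\qquad \operatorname{Var}\hat q_{n,N}(x)=O(n/N).\tag{3.3}$$

*For $n=\lfloor\sqrt N\rfloor$ and fixed $\epsilon>0$, both*

$$\sup_xE\big(\hat q_{n,N}(x)-q(x)\big)^2\quad\text{and}\quad E\,\mu\{x:|\hat q_{n,N}(x)-q(x)|>\epsilon\}$$

*are $O(N^{-1/2})$.*

The last assertion contains [5, Theorem 3.4]. The others are the conclusions of [5, Theorems 3.1 and 3.3], with the limit in the former understood as a limit of expectations. Those two theorems do not list (1.1) as a hypothesis, and rely instead on the existence of suitable parameters. Theorem 3.2 applies to every sequence satisfying (1.1).

### 3.2. Proofs

**Proof of Theorem 3.1.** The coefficient $\hat c_0=c_0=1/(2\pi)$ is not random. For $k\ne0$, independence and $\|e_k\|_2=1$ give

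$$E|\hat c_k-c_k|^2\le\frac1{4\pi^2N}\int_{-\pi}^{\pi}|e_k|^2q\,dx\le\frac{\|q\|_\infty}{2\pi N}.$$

By orthogonality,

$$E\|\hat q_{n,N}-q\|_2^2=\|q-S_nq\|_2^2+\sum_{0<|k|\le n}E|\hat c_k-c_k|^2,$$

so (3.2) follows from Theorem 2.3. Finally, the Cauchy–Schwarz inequality gives

$$n^2\le\sigma_n\sum_{k=1}^n(1-|a_k|)^{-1}.$$

Thus (1.1) implies $1/\sigma_n=O(1/n)$, and the right side of (3.2) is $O(n^{-2}+n/N)$. □

This completes the proof of (1.2). Nothing below is needed for it.

**Proof of Theorem 3.2.** Keep $f$ and $r=B_{n+1}h$ from the proof of Theorem 2.3. By Lemma 2.1, $f-r$ is orthogonal to $B_{n+1}H^2$. Hence, for $w\in\mathbb D$,

$$h(w)=\langle r,B_{n+1}\kappa_w\rangle=\langle f,B_{n+1}\kappa_w\rangle.\tag{3.4}$$

Since $\|(\kappa_w)_t\|_2^2=(1-t^2|w|^2)^{-1}\le(1-t)^{-1}$, Lemma 2.2 yields

$$|r(w)|\le|h(w)|\le\|f'\|_2\int_0^\infty e^{-\sigma_nu/2}u^{-1/2}\,du=\|f'\|_2\sqrt{2\pi/\sigma_n}.$$

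The function $r$ is continuous on $\overline{\mathbb D}$ because $\sum|\gamma_j|<\infty$. So (2.5) gives

$$\|q-S_nq\|_\infty^2\le4\pi\|q'\|_2^2/\sigma_n=O(1/n).$$

Next, $\hat q_{n,N}(x)$ is the average of the independent real variables $\frac1{2\pi}\sum_{|k|\le n}e_k(x)\overline{e_k(X_j)}$. Orthonormality and the bound $|e_{\pm k}(x)|^2\le2/(1-|a_k|)$ give

$$\operatorname{Var}\hat q_{n,N}(x)\le\frac{\|q\|_\infty}{2\pi N}\sum_{|k|\le n}|e_k(x)|^2\le\frac{\|q\|_\infty}{2\pi N}\Big(1+4\sum_{k=1}^n\frac1{1-|a_k|}\Big).$$

This proves (3.3), and adding its two estimates bounds the mean square error. The last assertion follows from Theorem 3.1 and Chebyshev's inequality

$$\mu\{|\hat q_{n,N}-q|>\epsilon\}\le2\pi\epsilon^{-2}\|\hat q_{n,N}-q\|_2^2.\qquad\square$$

## 4. Examples

**Example 4.1.** Let $q=1/(2\pi)$. For any parameters, the bias vanishes and $E|\hat c_k|^2=1/(4\pi^2N)$ for $k\neq0$. Hence

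$$E\|\hat q_{n,N}-q\|_2^2=\frac{n}{2\pi^2N}.$$

Equality holds in (3.2), so the order in (1.2) cannot be improved while $n=\lfloor\sqrt N\rfloor$.

**Example 4.2.** Let $q(x)=(1+\cos x)/(2\pi)$, so that $f=(2+z)/(4\pi)$. By (3.4), $h$ is the constant $\overline{b(0)}/(4\pi)$, where $B_{n+1}=zb$. Therefore

$$\|q-S_nq\|_2^2=\frac1{8\pi^2}\prod_{k=1}^n|a_k|^2 .$$

For $a_k=1-(k+1)^{-2}$, the product exceeds $1/4$ for every $n$. Thus smoothness alone does not make the bias tend to zero. In particular, the auxiliary estimate [5, Theorem 2.5] needs a condition on the parameters beyond $a_0=0$. Theorem 2.3 shows that (1.1) is sufficient.

## Appendix A: Smoother densities

For an integer $s\ge1$, let $W^s$ consist of the real $2\pi$-periodic functions $q\in C^{s-1}$ such that $q^{(s-1)}$ is absolutely continuous and $q^{(s)}\in L^2(-\pi,\pi)$.

**Theorem A.1.** *If $q\in W^s$, then*

$$\|q-S_nq\|_2\le s!\,(2/\sigma_n)^s\,\|q^{(s)}\|_2.$$

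*If moreover $q$ is a density on $[-\pi,\pi]$, (1.1) holds and $n=\lfloor N^{1/(2s+1)}\rfloor$, then*

$$E\|\hat q_{n,N}-q\|_2^2=O\big(N^{-2s/(2s+1)}\big).$$

*Proof.* Keep the notation of Section 2, so that $r=zg$ with $g=bh$. Put

$$F=\sum_{j\ge0}(j+1)\cdots(j+s)\,\gamma_{j+1}z^j.$$

Since $(j+1)\cdots(j+s)\le s!\,(j+1)^s$, we have $\|F\|_2\le s!\,\|q^{(s)}\|_2/\sqrt2$. In place of the integral in (2.3), use

$$\int_0^1(1-t)^{s-1}t^j\,dt=\frac{(s-1)!}{(j+1)\cdots(j+s)}.$$

Together with (2.2), this gives

$$\|r\|_2^2=\langle zg,f\rangle=\int_0^1\frac{(1-t)^{s-1}}{(s-1)!}\langle g_t,F\rangle\,dt\le(2/\sigma_n)^s\|F\|_2\|r\|_2 .$$

The first assertion follows from $\|q-S_nq\|_2=\sqrt2\,\|r\|_2$. Inserting it in the proof of Theorem 3.1 gives the error $O(n^{-2s}+n/N)$, and hence the second assertion. □

In particular, under (1.1), a density supported in $[-\pi,\pi]$ and of class $C^3$ on the whole line is estimated at the rate $O(N^{-6/7})$ with $n=\lfloor N^{1/7}\rfloor$.
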